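# Duality for Nonlinear Programming Problems with Prescribed Ordering Cones

Claude

*Autonomous unpublished manuscript*

**Summary.** Ritter [15] stated a version of Wolfe's duality theorem [19] for convex programs whose objective function and $m$ constraints take values in Banach spaces ordered by cones $K_0$ and $K_1,\dots,K_m$. Theorems of this kind hold when the objective space is an order complete vector lattice [20, 21], and order completeness is necessary if they are required for all constraint spaces at once (see [17, 18, 7, 11, 3]). In particular, Ritter's theorem is not true in its stated generality. This leaves the question for which given cones $K_0,K_1,\dots,K_m$ it is true.

We study this question for closed cones, assuming that $K_0$ has weakly compact order intervals and that there are $m\ge2$ nontrivial constraint cones with interior points. We show that whenever the theorem is true, it remains true under Slater's condition alone, without Ritter's surjectivity assumptions. It is true for every $K_0$ if the dimensions of the constraint cones, counted modulo the lines they contain, add up to at most three. Otherwise it is true if and only if $K_0$ is a lattice cone, with exactly one exception: a Lorentz cone constraint together with one scalar constraint. We settle the exceptional case for finite dimensional $K_0$. If the Lorentz cone has dimension three, the theorem is true if and only if $K_0$ is a symmetric cone. If it has larger dimension, the theorem is true if and only if $K_0$ is a product of Lorentz cones.

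## 1. Statement of the Problem

For $j=0,\dots,m$ let $K_j$ be a closed convex cone in a real Banach space $Y_j$. The relation $y\ge0$ means $y\in K_j$, and $y>0$ means that $y$ is an interior point of $K_j$. Throughout we assume:

1) $K_0\ne\{0\}$, and the order interval $[0,y]$ is weakly compact for every $y\in K_0$.

2) For $j\ge1$ the cone $K_j$ has interior points and is different from $Y_j$.

By 1), $K_0$ contains no line. In [15], $K_0$ is a normal cone in a reflexive space, so its order intervals are weakly compact.

We put $Y=Y_1\times\dots\times Y_m$, $K=K_1\times\dots\times K_m$ and $V=K_0-K_0$. For $j\ge1$ let $d_j\in\{1,2,\dots,\infty\}$ be the codimension of $K_j\cap(-K_j)$ in $Y_j$. Thus $d_j=1$ corresponds to a scalar constraint. For $y\in Y_0$ and a linear functional $f$, the operator $z\mapsto f(z)y$ is written $yf$.

We call $K_0$ a *lattice cone* if $V$ is a vector lattice. If $\dim V<\infty$, we call $K_0$ *symmetric* if it is self-dual for some inner product on $V$ and its linear automorphisms act transitively on its interior in $V$. A *Lorentz cone* is a cone isomorphic to

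$$L=\{(s,h)\in\mathbb R\times H\mid \|h\|\le s\},$$

where $H$ is a Hilbert space, possibly $\{0\}$. The automorphisms of $L$ act transitively on its interior points, and also on the continuous linear functionals which take both signs on $L$. We call $K_j$ *ellipsoidal* if $K_j=\pi^{-1}(L)$ for a bounded linear $\pi:Y_j\to\mathbb R\times H$ with dense range. Then $L$ has dimension $d_j$.

The system $K_1,\dots,K_m$ is called *exceptional* if $m=2$ and, after renumbering, $K_1$ is ellipsoidal, $d_1\ge3$ and $d_2=1$.

Let $X$ be a Banach space. Let $F:X\to Y_0$ be convex and $g=(g_1,\dots,g_m):X\to Y$ concave with respect to the given orderings, and let both be Fréchet-differentiable. The primal problem, PP, asks for an $x_0$ with $g(x_0)\ge0$ such that

$$F(x)\ge F(x_0)\quad\text{whenever } g(x)\ge0 .$$

A pair $(x,T)$, with $T:Y\to Y_0$ bounded and linear, is feasible for the dual problem, DP, if

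$$T(K)\subset K_0,\qquad F'(x)=T g'(x).$$

It is optimal if $F(x)-Tg(x)$ is the greatest of the values obtained from feasible pairs.

We compare two regularity conditions.

*Ritter's Condition at $x_0$.* The mappings $F$ and $g$ are continuously differentiable. For every $j$, either $g_j(x_0)>0$ or $g_j'(x_0)$ is onto. If bounded operators $T_j:Y_j\to Y_0$ are nonnegative on $K_j-g_j(x_0)$ and $\sum_jT_jg_j'(x_0)=0$, then every term of this sum is zero.

*Slater's Condition.* There is an $\bar x$ with $g(\bar x)>0$.

For fixed $K_0,\dots,K_m$, we say that *duality holds* under one of these conditions if, for all $X,F,g$ and every optimal solution $x_0$ of the PP for which the condition is satisfied, the DP has an optimal solution $(x_0,T)$ with $Tg(x_0)=0$.

Theorem (2.2) of [15] asserts that duality holds under Ritter's condition for all the cones considered there. To see that a restriction is needed, take $X=Y_0=\mathbb R^3$, $F(x)=x$, and the four scalar constraints $x_3\pm x_1\ge0$, $x_3\pm x_2\ge0$. Let $K_0$ be the feasible set. Then $x_0=0$ is optimal and satisfies Ritter's condition. A feasible solution of the DP would give $y_j\in K_0$ with $x=\sum g_j(x)y_j$ for all $x$. Each $g_j$ is positive on two extreme rays of $K_0$, and $y_j$ would have to lie on both. So all $y_j$ would vanish, which is absurd. This obstruction is well known in the extension theory of positive operators [6].

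Our results are Theorems (2.5) and (3.3). The sufficiency of the lattice property in them is classical, and so, in substance, is its necessity for four scalar constraints (compare the test with the square in [12]). The main new steps are Lemmas (2.4) and (3.2), which recover the shape of the cones from the existence of multipliers. Symmetric cones and products of Lorentz cones also occur in the recent paper [2], which concerns a different property, the factorization of positive maps.

We shall use the following known results; see [1, Theorem 1.30], [4, §16], [14] and [8], respectively.

**Theorem (1.1).**

1. *(Kantorovich) Let a linear subspace $E$ of a Banach space contain an interior point of a closed convex cone $C$. Every linear map from $E$ into an order complete vector lattice which is nonnegative on $E\cap C$ has a linear extension which is nonnegative on $C$.*

2. *A convex body in $\mathbb R^n$, $n\ge2$, whose plane sections through an interior point are all ellipses is an ellipsoid.*

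3. *(S-lemma) Let $\Phi,J$ be quadratic forms on $\mathbb R^n$. If $J$ is positive somewhere and $\Phi\ge0$ wherever $J\ge0$, then $\Phi-\lambda J$ is positive semidefinite for some $\lambda\ge0$.*

4. *Every symmetric cone is the cone of squares of a Euclidean Jordan algebra. It is a product of Lorentz cones and of cones of positive semidefinite Hermitian matrices of order at least three over the reals, the complex numbers, the quaternions or (for order three) the octonions.*

## 2. The Duality Theorem

We begin by placing duality between two linear properties of the cones.

**(E)** If a linear subspace $E\subset Y$ contains an interior point of $K$, then every linear $B:E\to Y_0$ which is nonnegative on $E\cap K$ has a linear extension which is nonnegative on $K$.

**(H)** If $f=(f_1,\dots,f_m)\in Y^*$ takes both signs on $K$ and has at least two nonzero components, and if a bounded linear $B:Y\to Y_0$ is nonnegative on $K\cap\ker f$, then $B-yf$ is nonnegative on $K$ for some $y\in Y_0$.

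The operators in (E) are automatically bounded. Indeed, if $e\in E$ and $e>0$, then $0\le B(e+z)\le2Be$ for all small $z\in E$, and order intervals are bounded.

**Lemma (2.1).**

1. *Property* (E) *implies duality under Slater's condition.*
2. *Ritter's condition at a feasible point implies Slater's condition.*
3. *If* (H) *fails, there is a linear PP which satisfies Ritter's condition at an optimal solution and whose DP has no feasible solution.*

*Proof.* 1. Put $A=g'(x_0)$, $c=g(x_0)$ and $E=A(X)+\mathbb Rc$. By concavity, $e=c+A(\bar x-x_0)\ge g(\bar x)>0$. If $Ah+sc>0$, then for small $\tau>0$

$$g(x_0+\tau h)=(1-\tau s)c+\tau\,(Ah+sc+o(1))>0. \tag{1}$$

The optimality of $x_0$ gives $F'(x_0)h\ge0$. By adding $\varepsilon e$ and letting $\varepsilon\to0$, we obtain the same conclusion when $Ah+sc\ge0$. Since $K_0$ contains no line,

$$B(Ah+sc)=F'(x_0)h$$

is a well defined positive operator on $E$. A positive extension $T$ satisfies $TA=F'(x_0)$ and $Tc=0$.

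If $(x,S)$ is any feasible solution of the DP, then $F-Sg$ is convex and has derivative zero at $x$. Hence

$$F(x)-Sg(x)\le F(x_0)-Sg(x_0)\le F(x_0),$$

which is the weak duality theorem of [15]. Thus $(x_0,T)$ is optimal.

2. Suppose $c+A(X)$ misses the interior of $K$. By separation there is a nonzero positive functional $\lambda=(\lambda_1,\dots,\lambda_m)$ with $\lambda A=0$ and $\lambda_j(g_j(x_0))=0$ for all $j$. Apply Ritter's condition to $T_j=y\lambda_j$, where $0\ne y\in K_0$. It gives $\lambda_jg_j'(x_0)=0$. Whether $g_j(x_0)>0$ or $g_j'(x_0)$ is onto, it follows that $\lambda_j=0$, a contradiction. So $c+Ah>0$ for some $h$, and (1) gives Slater's condition.

3. Let $f,B$ violate (H). Take $X=\ker f$ and $F=B|_X$, and let $g$ be the inclusion of $X$ in $Y$. Then $x_0=0$ is optimal. Each $g_j$ is onto, since $f$ has two nonzero components. Since $f$ takes both signs on $K$, there is an $e>0$ in $X$. If the $T_j$ are positive and $\sum T_jg_j=0$, then $T_je_j=0$ and hence $T_j=0$ for all $j$. So Ritter's condition holds. A feasible solution of the DP would give a positive $T$ which agrees with $B$ on $\ker f$, and such a $T$ has the form $B-yf$. ∎

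For $m=1$, duality under Ritter's condition holds for every $K_0$. Either $E=Y$ in the above proof and no extension is needed, or $g(x_0)>0$, in which case $F'(x_0)=0$ and $T=0$ will do. We do not classify the case $m=1$ under Slater's condition.

Next we need a test for lattice cones. Call $p,q\in K_0$ *disjoint* if $[0,p]\cap[0,q]=\{0\}$. Nonnegative multiples of disjoint elements are disjoint.

**Lemma (2.2).** *Let $\theta_1,\theta_2\ge0$ and $\theta_1+\theta_2<1$. Suppose that*

$$w\le p,\quad w\le q\quad\text{imply}\quad w\le\theta_1p+\theta_2q \tag{2}$$

*whenever $p,q$ are disjoint. Then $K_0$ is a lattice cone. Moreover, $V$ is order complete whenever $K_0$ is a lattice cone.*

*Proof.* Let $p,q$ be disjoint and $w\le p,q$. For $\alpha\ge0$ put

$$h(\alpha)=\min\{\beta\ge0\mid w\le\alpha p+\beta q\}.$$

This function is finite, convex and nonincreasing, and $h(1)=0$. For $\alpha,\delta>0$ the element $w-\alpha p-h(\alpha+\delta)q$ lies below both $\delta p$ and $(h(\alpha)-h(\alpha+\delta))q$. Hence (2) gives

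$$h(\alpha+\theta_1\delta)-h(\alpha)\le(1-\theta_2)\,(h(\alpha+\delta)-h(\alpha)).$$

Dividing by $\delta$ and letting $\delta\to0$, we find $(1-\theta_1-\theta_2)h'_+(\alpha)\ge0$. So $h$ vanishes on $(0,\infty)$. This means $w\le\alpha p$ for all $\alpha>0$, and therefore $w\le0$.

An upward directed subset of an order interval has, as a net, a weak cluster point. This point is its supremum, because $K_0$ is weakly closed. The last assertion of the lemma follows. By Zorn's lemma it also follows that, for arbitrary $p,q\in K_0$, the set $[0,p]\cap[0,q]$ has a maximal element $z$. Then $p-z$ and $q-z$ are disjoint, so $w\le p,q$ implies $w-z\le0$. Thus $z=\inf(p,q)$. Since any two elements of $V$ can be translated into $K_0$, $V$ is a lattice. ∎

In applying this test we use the observation that, if $p,q\ge0$ and $w\le p,q$, then

$$ap+rq-tw\ge0\qquad\text{for } a,r\ge0,\quad 0\le t\le a+r. \tag{3}$$

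To see it, write $t=a'+r'$ with $0\le a'\le a$ and $0\le r'\le r$.

The decisive case is that of one cone constraint and one scalar constraint. We consider the following property of a closed convex cone $C$ in a Banach space $Z$, relative to $K_0$.

**(M)** If $f\in Z^*$ is positive at some point of $C$, and a bounded linear $B:Z\to Y_0$ is nonnegative on $C\cap\{f\ge0\}$, then $B-yf$ is nonnegative on $C$ for some $y\in K_0$.

If $C$ has (M) and $\pi$ is a bounded linear map, then the closure of $\pi(C)$ has (M), as one sees by considering $B\pi$ and $f\pi$.

Let $C\subset\mathbb R^3$ be a closed convex cone which has interior points and contains no line. For a lower semicontinuous convex function $u:\mathbb R\to(-\infty,\infty]$, let $C_u$ be the closed cone generated by the points $(1,t,r)$ with $r\ge u(t)$. We call $u$ a *profile* of $C$ if $C_u$ is isomorphic to $C$. Together with $u$, every function

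$$\mu u(\kappa t+s)+\alpha t+\beta\qquad(\mu>0,\ \kappa\ne0)$$

is a profile. The next lemma comes from applying (M) to two copies of $C$ in succession.

**Lemma (2.3).** *Suppose $C$ has* (M) *and $K_0$ is not a lattice cone. Let $u,v$ be profiles of $C$ such that $v$ is finite and $(u(t)-v(t))/|t|\to\infty$ as $|t|\to\infty$. Then $u-v$ is convex.*

*Proof.* Suppose $\Delta=u-v$ is not convex. After adding an affine function to $u$, there is a point $t_1$ such that the minima of $\Delta$ on $(-\infty,t_1]$ and on $[t_1,\infty)$ are both less than $\Delta(t_1)$. These minima are attained by the growth assumption. Adding a small multiple of $t-t_1$ if necessary, we make them different. By reflecting and translating the variable, and adding a constant to $u$, we arrange that the left minimum is the larger one, is attained at $0$, and equals $0$. Then there are points $0<t_1<t_2<t_3$ with

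$$\Delta(0)=0,\qquad \Delta(t_2)<0,\qquad \Delta\ge0\ \text{ outside }(t_1,t_3).$$

Subtract from both $u$ and $v$ a supporting line of $v$ at $0$. Then $u(0)=v(0)=0$ and $v\ge0$. Also $u\ge0$, since $u$ is convex and $u\ge v$ near $0$.

The function $v$ is not affine on $[0,t_2]$, for otherwise $\Delta$ would be convex there and $\Delta(t_1)<0$. Hence a supporting line of $v$ at $t_2$ has the form $\alpha t-\beta$ with $\alpha,\beta>0$. Rescaling both axes, we may assume

$$v(t)\ge\max(0,t-1),\qquad 0\le u(t_2)<t_2-1. \tag{4}$$

Let $l_0+l_1t$ be the affine function which agrees with $v$ at $t_1$ and $t_3$. It majorizes $v$ on $[t_1,t_3]$, and $l_0<0$ because $v$ is not affine on $[0,t_3]$. With $f(a,t,r)=r-l_0a-l_1t$ we have

$$C_u\cap\{f\ge0\}\subset C_v. \tag{5}$$

For points with $a>0$ this follows from $\max(u(t),l_0+l_1t)\ge v(t)$. For points with $a=0$ it follows by adding $\varepsilon(1,0,0)$ and letting $\varepsilon\to0$.

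Now let $p,q$ be disjoint and $w\le p,q$. By (3) and (4), the operator $ap+rq-tw$ is nonnegative on $C_v\cap\{t\ge0\}$. Since $C_v$ has (M), there is a $y\ge0$ such that

$$B(a,t,r)=ap+rq-t(w+y)$$

is nonnegative on $C_v$. By (5) and property (M) of $C_u$, there is a $y'\ge0$ such that $B-y'f$ is nonnegative on $C_u$. Evaluation at $(1,0,0)$ and $(0,0,1)$ gives $|l_0|y'\le p$ and $y'\le q$. Hence $y'=0$. Evaluation at $(1,t_2,u(t_2))$ now gives

$$w\le\frac1{t_2}\,p+\frac{u(t_2)}{t_2}\,q .$$

By (4) and Lemma (2.2), $K_0$ is a lattice cone, a contradiction. ∎

**Lemma (2.4).** *If $K_1$ has* (M), *$d_1\ge3$, and $K_0$ is not a lattice cone, then $K_1$ is ellipsoidal.*

*Proof.* 1. We first show that a cone $C\subset\mathbb R^3$ as above which has (M) is a Lorentz cone. Let $x\ne0$ be a boundary point and $a$ a nonzero supporting functional at $x$. Choose coordinates $(a,t,r)$ in which $x=(0,0,1)$. Then $C=C_u$ for a profile $u$, and we have the following facts.

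α) If $a$ is the sum of two independent supporting functionals at $x$, and $t$ is one of them, then the domain of $u$ lies in $[0,1]$.

β) If the supporting plane at $x$ is unique, then $u$ is finite. Indeed, a bound on either side of its domain would give a second supporting plane.

γ) If $C\cap\{a=0\}$ is the ray through $x$, then $u(t)/|t|\to\infty$. Otherwise $C$ would contain a point $(0,\pm1,r)$.

All but countably many boundary rays are as in β). So $C$ has a finite profile $v$, which is not affine because $C$ contains no line. Suppose that some boundary ray has two supporting planes, and take $u$ as in α). After an affine change of its variable, $v$ is not affine on the domain of $u$. Then $u-\mu v$ is not convex for large $\mu$, contrary to Lemma (2.3).

Thus all supporting planes are unique, and an exposed ray gives a profile $u$ as in both β) and γ). For $0<\kappa<1$ and real $s$, convexity gives

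$$u(t)-u(\kappa t+s)\ge(1-\kappa)\Big(u(t)-u\big(\tfrac{s}{1-\kappa}\big)\Big).$$

By Lemma (2.3), the left side is convex in $t$. Letting $\kappa\to1$, we find that $u(t)-u(t+s)$ is convex for every $s$. Replacing $s$ by $-s$ and translating shows that it is also concave. So the distribution $u''$ is translation invariant, and $u$ is a quadratic polynomial. Hence $C$ is a Lorentz cone.

2. Fix $e>0$ in $Y_1$, and let $\Sigma$ be the set of positive functionals $\lambda\in Y_1^*$ with $\lambda(e)=1$. It is bounded, convex and weak* compact. If $\lambda_1,\lambda_2,\lambda_3\in\Sigma$ are linearly independent, part 1 applies to the closure of $(\lambda_1,\lambda_2,\lambda_3)(K_1)$. The section of $\Sigma$ by the plane through the $\lambda_i$ is a base of the dual of this cone, so it is an ellipse.

By part 2 of Theorem (1.1), the section of $\Sigma$ by the affine hull of any finite set $A\subset\Sigma$ is an ellipsoid. Let $c_A$ be its centre, and let $c$ be a weak* cluster point of the net $(c_A)$. For $\lambda\in A$ we have $2c_A-\lambda\in\Sigma$. Hence $D=\Sigma-c$ satisfies $D=-D$.

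Let $H$ be the span of $D$, normed so that $D$ is its unit ball. It is complete because $D$ is compact. Its two dimensional subspaces are Euclidean, so it is a Hilbert space. For $y\in Y_1$ let $Sy\in H$ represent the functional $\delta\mapsto\delta(y)$, and put $\pi y=(c(y),Sy)$. Then $\pi$ is bounded, and

$$\min_{\lambda\in\Sigma}\lambda(y)=c(y)-\|Sy\|.$$

So $K_1=\pi^{-1}(L)$. If $(\alpha,\delta)$ is orthogonal to the range of $\pi$, then $\alpha c+\delta=0$. Evaluation at $e$ gives $\alpha=0$, and so $\delta=0$. Thus the range is dense. ∎

We can now prove the Duality Theorem.

**Theorem (2.5).** *Let $m\ge2$. Duality holds under Ritter's condition if and only if it holds under Slater's condition. If it fails, there is a linear PP which satisfies Ritter's condition at an optimal solution and whose DP has no feasible solution. Furthermore:*

1. *If $d_1+\dots+d_m\le3$, duality holds for every $K_0$.*
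2. *If $d_1+\dots+d_m\ge4$ and the system is not exceptional, duality holds if and only if $K_0$ is a lattice cone.*
3. *If the system is exceptional, with $K_1=\pi^{-1}(L)$, duality holds if and only if $L$ has* (M).

*Proof.* By Lemma (2.1), it suffices to show in each case that (H) implies the stated condition and that this condition implies (E).

1. An operator $B$ as in (E) vanishes on $E\cap K\cap(-K)$. Passing to the quotient by $K\cap(-K)$, we may assume that $\dim Y\le3$ and that $K$ contains no line. If $E\ne Y$, then $\dim E\le2$, so $E\cap K$ is generated by a basis $(k_i)$ of $E$. By part 1 of Theorem (1.1), the coordinate functionals have positive extensions $\lambda_i$. Then $\sum(Bk_i)\lambda_i$ is a positive extension of $B$.

2. Let $K_0$ be a lattice cone. An operator $B$ as in (E) takes its values in $V$, because $E\cap K$ spans $E$. So (E) follows from Lemma (2.2) and Kantorovich's theorem.

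Conversely, assume (H). Suppose first that $\sum\min(d_j,2)\ge4$. In each $Y_j$ choose a subspace of dimension $\min(d_j,2)$ which contains an interior point of $K_j$ and meets $K_j\cap(-K_j)$ only in $0$. As in part 1, we obtain $k_1,\dots,k_4\in K$ and positive functionals $\lambda_1,\dots,\lambda_4$ with $\lambda_i(k_l)=\delta_{il}$. Each $k_i$ lies in one of the factors, and no factor contains more than two of them.

Let $p,q$ be disjoint and $w\le p,q$. By (3), property (H) applies to

$$f=\lambda_1+\lambda_2-\lambda_3-\lambda_4,\qquad B=p\lambda_1+q\lambda_2-w\lambda_3 .$$

Evaluating $B-yf$ at the $k_i$ gives $y\le p$, $y\le q$, $y\ge w$ and $y\ge0$. Hence $y=0$ and $w\le0$. By Lemma (2.2), $K_0$ is a lattice cone.

If $\sum\min(d_j,2)\le3$, then $m=2$ and, say, $d_1\ge3$ and $d_2=1$. So $K_2=\{\lambda\ge0\}$ for some $\lambda\in Y_2^*$. Given $f$ and $B$ as in (M) for $K_1$, apply (H) to $f(y_1)-\lambda(y_2)$ and $By_1$. We obtain a $y$ with

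$$By_1-f(y_1)y+\lambda(y_2)y\ge0\qquad\text{on }K .$$

Setting first $y_1=0$ and then $y_2=0$ shows that $K_1$ has (M). Since $K_1$ is not ellipsoidal, Lemma (2.4) shows that $K_0$ is a lattice cone.

3. As just shown, (H) implies that $K_1$ has (M). Then $L$, the closure of $\pi(K_1)$, has (M).

Conversely, let $L$ have (M), and let $E,B$ be as in (E). The cone $K$ is the inverse image of $L\times\mathbb R_+$ under $(\pi,\lambda)$, and this map takes interior points to interior points. Since $B$ factors through it, we may assume $K=L\times\mathbb R_+$. The bounded operator $B$ extends to $\bar E$. It remains positive, because $E\cap\operatorname{int}K$ is dense in $\bar E\cap K$. So we may assume that $E$ is closed.

The projection $E_1$ of $E$ to $\mathbb R\times H$ is closed, since $E_1\times\mathbb R=E+(\{0\}\times\mathbb R)$. After an automorphism of $L$, it contains $(1,0)$. The orthogonal projection $\rho$ onto $E_1$ then maps $L$ into itself.

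If $E=E_1\times\mathbb R$, put $T(z,r)=B(\rho z,r)$. Otherwise $E$ is the graph of a continuous functional $f_1$ on $E_1$. Property (M) applies to $f=f_1\rho$ and $B_1z=B(\rho z,f(z))$. With the resulting $y\ge0$, put

$$T(z,r)=B_1z-f(z)y+ry .$$

In both cases $T$ is a positive extension of $B$. ∎

## 3. The Duality Theorem in the Exceptional Case

In this section $V$ is finite dimensional. For infinite dimensional $V$ we do not make the criterion in part 3 of Theorem (2.5) more explicit.

The operators occurring in (M) for a Lorentz cone take their values in $V$, so we may assume $Y_0=V$. We write $P=K_0$, and $P^*\subset V^*$ denotes the dual cone. Let $L$ be a Lorentz cone of dimension $d$, $3\le d\le\infty$, and write its Hilbert space as $H=H'\times\mathbb R$. A function on $P^*$ is called *admissible* for $L$ if it has the form

$$\phi(\sigma)=\big(\sigma(z)^2-\|A\sigma\|^2\big)^{1/2},$$

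where $z\in V$, $A:V^*\to H'$ is linear, and $\|A\sigma\|\le\sigma(z)$ on $P^*$. Such a function is continuous, positively homogeneous and superadditive. For $d=3$ the admissible functions are exactly the functions $\sqrt{\sigma(p)\sigma(q)}$ with $p,q\in P$. Put

$$U(\phi)=\{w\in V\mid\sigma(w)\le\phi(\sigma)\text{ for all }\sigma\in P^*\},\qquad W(\phi)=U(\phi)\cap(-U(\phi)).$$

The set $W(\phi)$ is compact and convex.

**Lemma (3.1).** *$L$ has* (M) *if and only if $U(\phi)\subset W(\phi)-P$ for every admissible $\phi$. For a given $\phi$, this inclusion is equivalent to*

$$\sigma(w)\le\max_{w'\in W(\phi)}\sigma(w')\qquad\text{for all } w\in U(\phi),\ \sigma\in P^*, \tag{6}$$

*and it suffices to verify* (6) *for interior points $\sigma$.*

*Proof.* Write the points of $L$ as $(s,h,t)$ with $h\in H'$. If $f\ge0$ on $L$, we can take $y=0$ in (M). Otherwise an automorphism transforms $f$ into the coordinate $t$. Write $B(s,h,t)=sz+A^*h-tw$.

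Composing with the functionals $\sigma\in P^*$, we see that $B$ is nonnegative on $L\cap\{t\ge0\}$ exactly when $z,A$ define an admissible $\phi$ and $w\in U(\phi)$. In that case $B-yt$ is nonnegative on $L$ exactly when $w+y\in W(\phi)$. This proves the first assertion. The others follow by separation from the closed convex set $W(\phi)-P$ and by continuity in $\sigma$. ∎

The next lemma constructs from (M) an inner product and a transitive group of automorphisms.

**Lemma (3.2).** *If the three dimensional Lorentz cone has* (M), *then $P$ is symmetric.*

*Proof.* For $p,q\in P$ let $U(p,q)$ and $W(p,q)$ be the sets belonging to $\phi(\sigma)=\sqrt{\sigma(p)\sigma(q)}$. Define a seminorm on $V^*$ by

$$N_{p,q}(\sigma)=\max\{\sigma(w)\mid w\in W(p,q)\}.$$

By (6) and the definition of $W(p,q)$,

$$\sigma(w)\le N_{p,q}(\sigma)\le\sqrt{\sigma(p)\sigma(q)}\qquad\text{for }\sigma\in P^*,\ w\in U(p,q). \tag{7}$$

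Let $\Gamma$ be a compact base of $P^*$, and let $\omega$ be an extreme point of $\Gamma$. The convex hull of the graph of $\phi$ over $\Gamma$ is compact, and its only point over $\omega$ is $(\omega,\phi(\omega))$. Separating $(\omega,\phi(\omega)-\varepsilon)$ from it gives a $w\in U(p,q)$ with $\omega(w)>\phi(\omega)-\varepsilon$. Hence

$$N_{p,q}(\omega)^2=\omega(p)\,\omega(q)\qquad\text{if $\omega$ lies on an extreme ray of }P^*. \tag{8}$$

1. Put $G_p=\{\sigma\in P^*\mid\sigma(p)=0\}$. By (7), $N_{p,q}$ vanishes on $\operatorname{span}G_p$. We claim that for every face $G$ of $P^*$

$$P^*\cap(\operatorname{span}G_p+\operatorname{span}G)=G_p+G. \tag{9}$$

Let $\rho=\delta+\gamma_1-\gamma_2\in P^*$, with $\delta\in\operatorname{span}G_p$ and $\gamma_i\in G$. Put $\gamma=\gamma_1+\gamma_2$. Suppose that $\rho$ is not in the closed cone $G_p+G$. Separating, and then subtracting a small interior point of $P$, we find a $w\in V$ such that $\rho(w)>0$ and $\sigma(w)<0$ for all nonzero $\sigma\in G_p+G$.

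The nonempty compact convex set $\Gamma_w=\{\sigma\in\Gamma\mid\sigma(w)\ge0\}$ misses both $G_p$ and $G$. Since $G$ is a face, it also misses $n\gamma-P^*$ for every positive integer $n$. By strict separation there are $q_n\in P$ with

$$\sigma(q_n)\ge1\ \text{ on }\Gamma_w,\qquad\gamma(q_n)\le1/n .$$

Since $\sigma(p)$ has a positive minimum on $\Gamma_w$, there is an $\varepsilon>0$ such that $\varepsilon w\in U(p,q_n)$ for all $n$. Now (7) gives

$$\varepsilon\rho(w)\le N_{p,q_n}(\gamma_1)+N_{p,q_n}(\gamma_2)\le2\sqrt{\gamma(p)/n},$$

which is false for large $n$. This proves (9).

2. Call $p\ne0$ *exposed* if some $\sigma_0\in P^*$ vanishes on $P$ exactly along the ray through $p$. Fix such $p$ and $\sigma_0$. We show that a face $G$ of $P^*$ with $G\cap G_p=\{0\}$ has dimension at most one.

Let $\omega_1,\omega_2$ generate extreme rays of $G$. Since $\omega_1(p)>0$, the functional $\sigma_0+\omega_1$ is interior to $P^*$. So $\sigma_0+\omega_1-\varepsilon\omega_2\in P^*$ for some $\varepsilon>0$. By (9), it equals $\sigma'+\gamma'$ with $\sigma'\in G_p$ and $\gamma'\in G$. Applying (9) to the face $\mathbb R_+\omega_1$, we get

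$$\varepsilon\omega_2+\gamma'=\omega_1+\sigma_0-\sigma'=c\,\omega_1+\sigma'',\qquad c\ge0,\ \sigma''\in G_p .$$

The left side lies in $G$. Hence $\sigma''\in G\cap G_p=\{0\}$, and $\omega_2$ is proportional to $\omega_1$, as required.

Given $\sigma\in P^*$, choose a maximal element $\sigma'$ of the compact set $G_p\cap[0,\sigma]$. The face generated by $\omega=\sigma-\sigma'$ meets $G_p$ only in $0$. So $\omega$ is zero or generates an extreme ray, and by (8)

$$N_{p,q}(\sigma)^2=N_{p,q}(\omega)^2=\sigma(p)\,\omega(q)\qquad\text{for all } q\in P. \tag{10}$$

Thus $N_{p,q}(\sigma)^2$ is linear in $q$ when $p$ is exposed.

3. By Straszewicz's theorem [16, Theorem 18.6], every generator of an extreme ray of $P$ is a limit of exposed elements. In particular, $V$ has a basis $(p_i)$ of exposed elements. Let $\beta_\sigma$ be the symmetric bilinear form with $\beta_\sigma(p_i,p_j)=N_{p_i,p_j}(\sigma)^2$. It depends continuously on $\sigma\in P^*$.

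By (10), $\beta_\sigma(p_i,q)=N_{p_i,q}(\sigma)^2$ for all $q\in P$. Using $N_{p,q}=N_{q,p}$ and (10) once more, we obtain

$$\beta_\sigma(p,q)=N_{p,q}(\sigma)^2\qquad\text{for exposed $p$ and all }q\in P. \tag{11}$$

If $\sigma=\sigma_1+\sigma_2$ with $\sigma_i\in P^*$, then (7), (10) and (11) give

$$\beta_\sigma(p,p)=\sigma(p)^2,\qquad 0\le\beta_\sigma(p,q)\le\Big(\sqrt{\sigma_1(p)\sigma_1(q)}+\sqrt{\sigma_2(p)\sigma_2(q)}\Big)^2. \tag{12}$$

By continuity, (12) holds for all $p$ on extreme rays, and every element of $P$ is a sum of such elements.

Let $\sigma$ be interior to $P^*$. It follows that $\beta_\sigma\ge0$ on $P\times P$, and that $\beta_\sigma(x,x)>0$ for $0\ne x\in P$. For arbitrary $x\in V$, let $\sigma_1$ maximize $\tau(x)$ over $\tau\in P^*\cap(\sigma-P^*)$, and put $\sigma_2=\sigma-\sigma_1$. Both sets have $\sigma/2$ as an interior point. So the normal cone of their intersection at $\sigma_1$ is the sum of their normal cones [16, Corollary 23.8.1]. This means

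$$x=x_+-x_-,\qquad x_\pm\in P,\qquad\sigma_1(x_-)=\sigma_2(x_+)=0 .$$

Applying (12) to the extreme summands of $x_+$, we get $\beta_\sigma(x_+,x_-)=0$. Therefore

$$\beta_\sigma(x,x)=\beta_\sigma(x_+,x_+)+\beta_\sigma(x_-,x_-),\qquad\beta_\sigma(x,x_-)=-\beta_\sigma(x_-,x_-).$$

The first equation shows that $\beta_\sigma$ is an inner product. The second shows that $\beta_\sigma(x,\cdot)\ge0$ on $P$ only if $x\in P$. So $P$ is self-dual for $\beta_\sigma$.

4. Fix an interior point $\tau$ of $P^*$. For interior $\sigma$ define $A_\sigma$ by $\beta_\sigma(x,y)=\beta_\tau(A_\sigma x,y)$. This operator is self-adjoint and positive definite for $\beta_\tau$. It is an automorphism of $P$, because $P$ is self-dual for both forms.

Every automorphism $A$ of $P$ preserves exposed elements and satisfies $W(Ap,Aq)=AW(p,q)$. Hence (11) gives

$$\beta_{\tau A_\sigma}(x,y)=\beta_\tau(A_\sigma x,A_\sigma y)=\beta_\tau(A_\sigma^2x,y).$$

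So the functional $\tau A_\sigma$ determines $A_\sigma^2$, hence $A_\sigma$ and $\beta_\sigma$, and hence, by (12), $\sigma$ itself.

The map $\sigma\mapsto\tau A_\sigma$ is therefore continuous and injective on the interior of $P^*$. By invariance of domain, its image is open. The image contains $\tau$ and lies in the orbit of $\tau$ under the automorphism group. Thus every orbit in the interior of $P^*$ is open, and by connectedness there is only one. Since $P$ is isomorphic to $P^*$, it is symmetric. ∎

We now determine the cones $K_0$ in the exceptional case. In the sufficiency parts we use known ideas. For matrix cones and $d=3$, property (M) is the quadratic case of the representation of matrix polynomials which are positive on a half-line [5]. Our proof for symmetric cones follows the Fuchs–Caves argument for quantum fidelity [9], with the scaling point of [13]. The argument for a Lorentz cone $K_0$ is the one by which Hildebrand computes concurrences [10, Theorem 4.4].

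**Theorem (3.3).** *Let the system $K_1,K_2$ be exceptional and let $\dim V<\infty$. The following statements are true under either Ritter's or Slater's condition.*

1. *If $d_1=3$, duality holds if and only if $K_0$ is symmetric.*
2. *If $4\le d_1\le\infty$, duality holds if and only if $K_0$ is a product of Lorentz cones.*

*Proof.* By Theorem (2.5), we have to decide when $L$ has (M).

1. Necessity is Lemma (3.2). Conversely, let $P$ be the cone of squares of a Euclidean Jordan algebra with product $\circ$, unit $e$ and trace inner product. The operators $Q_xy=2x\circ(x\circ y)-x^2\circ y$ are self-adjoint, map $P$ into $P$, and satisfy $Q_{Q_xy}=Q_xQ_yQ_x$ [8].

We first verify (6) for interior points $p,q$ and $\sigma$. After an automorphism we may assume $\sigma=\langle e,\cdot\rangle$. The element

$$a=Q_{q^{-1/2}}\big((Q_{q^{1/2}}p)^{1/2}\big)\in P$$

satisfies $Q_aq=p$. For all real $t$,

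$$p+2t\,a\circ q+t^2q=Q_{a+te}\,q\in P,$$

and hence $a\circ q\in W(p,q)$.

Let $a=\sum a_ic_i$ be the spectral decomposition, with $\sum c_i=e$. Since $Q_ac_i=a_i^2c_i$, we have $\langle c_i,p\rangle=a_i^2\langle c_i,q\rangle$. So every $w\in U(p,q)$ satisfies

$$\sigma(w)=\sum\langle c_i,w\rangle\le\sum\sqrt{\langle c_i,p\rangle\langle c_i,q\rangle}=\sum a_i\langle c_i,q\rangle=\sigma(a\circ q).$$

This is (6).

For arbitrary $p,q\in P$ and $w\in U(p,q)$, we therefore find $w_\varepsilon\ge w$ in $W(p+\varepsilon e,q+\varepsilon e)$. These elements are bounded as $\varepsilon\to0$. A limit point lies in $W(p,q)$ and majorizes $w$. By Lemma (3.1), $L$ has (M).

2. For sufficiency we may treat the factors of $P$ separately. If $P$ is a ray, (6) is obvious. Let $P$ be a Lorentz cone of dimension at least two, and let $J$ be a Lorentz form with $\{J\ge0\}=P^*\cup(-P^*)$. For admissible $\phi$, the quadratic form $\Phi(\sigma)=\sigma(z)^2-\|A\sigma\|^2$ is nonnegative where $J\ge0$.

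By the S-lemma, and because $J$ takes negative values, there is a least real $\lambda$ for which $\Psi=\Phi-\lambda J$ is positive semidefinite. For every $\varepsilon>0$ the form $\Psi+\varepsilon J$ is negative at some unit vector. A limit point $\xi$ of these vectors, as $\varepsilon\to0$, satisfies $\Psi(\xi)=0$ and $J(\xi)\le0$. The seminorm $\sqrt\Psi$ is constant on lines parallel to $\xi$, and it agrees with $\phi$ on the boundary of $P^*$.

Let $\sigma$ be interior to $P^*$. The line $\sigma+\mathbb R\xi$ meets $P^*$ either in a segment, or in a half-line whose direction lies on the boundary of $P^*$. In both cases we can write $\sigma=\sigma_1+\sigma_2$ with boundary points $\sigma_i$ such that

$$\phi(\sigma_1)+\phi(\sigma_2)=\sqrt{\Psi(\sigma)}.$$

Hence $\sigma(w)\le\sqrt{\Psi(\sigma)}$ for $w\in U(\phi)$. Choose $w'\in V$ with $\sigma(w')=\sqrt{\Psi(\sigma)}$ and $|\tau(w')|\le\sqrt{\Psi(\tau)}$ for all $\tau\in V^*$. Then $|\tau(w')|\le\phi(\tau)$ on the boundary of $P^*$, and by superadditivity on all of $P^*$. So $w'\in W(\phi)$, and (6) holds.

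Conversely, let $L$ have (M). Then its images, the Lorentz cones of dimensions three and four, have (M). So $P$ is symmetric. Suppose that it is not a product of Lorentz cones. By part 4 of Theorem (1.1), its Jordan algebra contains the real symmetric $3\times3$ matrices as a subalgebra. By self-duality, the orthogonal projection onto this subalgebra maps $P$ onto the cone $P_3$ of positive semidefinite matrices. Applying this projection to the multipliers, we see that the four dimensional Lorentz cone has (M) relative to $P_3$. We show that this is false.

Identify $P_3^*$ with $P_3$, and put

$$\phi(\sigma)^2=\sum_{i<j}\sigma_{ii}\sigma_{jj}=\tfrac13(\operatorname{tr}\sigma)^2-\tfrac12\sum_i\big(\sigma_{ii}-\tfrac13\operatorname{tr}\sigma\big)^2 .$$

The last sum is a form of rank two, so $\phi$ is admissible for $d=4$. Define $w$ by

$$\sigma(w)=-(\sigma_{12}+\sigma_{13}+\sigma_{23})/\sqrt2 .$$

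If $\sigma\in P_3$ has rank one, then $\phi(\sigma)^2=\sigma_{12}^2+\sigma_{13}^2+\sigma_{23}^2$. At least one of these three entries is nonnegative, since their product is a square. The Cauchy–Schwarz inequality for the other two gives $\sigma(w)\le\phi(\sigma)$. By superadditivity, $w\in U(\phi)$.

Suppose $w'\in W(\phi)$ and $w'\ge w$. Since $\phi$ vanishes at the diagonal matrix units, $w'$ has zero diagonal. Then $w'-w$ is positive semidefinite with zero diagonal, so $w'=w$. But for the matrix $\sigma$ all of whose entries are $1$,

$$|\sigma(w)|=3/\sqrt2>\sqrt3=\phi(\sigma).$$

Hence no such $w'$ exists, contrary to Lemma (3.1). ∎
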